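# Subspace clustering of dimensionality-reduced non-random data: quadratic lower bounds for low-order and query algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heckel, Tschannen, and Bölcskei showed that points drawn uniformly from $d$-dimensional subspaces of small affinity can be randomly projected to a dimension $p$ nearly linear in $d$ before clustering. We show that for non-random points, with few points per subspace, two broad classes of algorithms need $p$ to be quadratic in $d$. Our example places a regular simplex in each of $L$ mutually orthogonal subspaces. After Gaussian projection, the clusters are identifiable for every $p>d$. Yet sums of arbitrary functions of two normalized points and at most $D$ others cannot estimate whether the two share a subspace unless $p\gtrsim\min\{d^2/D,\,Ld/D^4\}$. With $d<n\le2d$ points per subspace and $L\ge d$, the bound becomes $d^2/(n-d)$, up to powers of $D$ and $\log d$. For $L$ at least a large power of $d$, we prove a corresponding bound for adaptive algorithms that access the data through subspace embeddings. For points in general position on orthogonal subspaces, these dimensions are sufficient up to logarithmic factors. The lower bounds are unconditional, but concern these two classes only.

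## I. Introduction

Random projection is used in subspace clustering to save storage and computation. Its effect on sparse subspace clustering (SSC) and thresholding based subspace clustering (TSC) was analyzed in [1], [2]. For $N$ points on $d$-dimensional subspaces of small affinity, with enough points on each, neither algorithm makes false connections after projection to dimension $p=O(d\log^2N)$.

This guarantee has a geometric ingredient and a statistical one. The projection raises affinities by only $O(\sqrt{d/p})$, and the points are uniformly distributed in their subspaces. The first ingredient does not depend on the points, so one may hope that a better algorithm makes the second unnecessary. We show that this hope fails for two broad classes of algorithms, even at affinity zero. A projection can keep all affinities tiny and all clusters identifiable, and still put a trivial instance beyond the reach of these algorithms.

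Non-random points were studied in [3], which gives sufficient conditions for SSC in terms of inradius and incoherence. The obstruction discussed in [2] arises only at $p\approx d$. We know of no published lower bound for a general class of clustering algorithms that is superlinear in $d$.

The closest lower bounds concern sparse principal components [4] and certification of the restricted isometry property [5], [6]. In particular, [6] shows that polynomials of degree $o(d^2/p)$ cannot detect a single $d$-sparse approximate dependency planted among otherwise independent Gaussian vectors in $\mathbb R^p$. This suggests our quadratic scaling but does not imply it. In a clustering instance every point belongs to an exact dependency, so there is no background of independent points, and the task is estimation.

*Notation.* $\|\cdot\|$ is the Euclidean, Hilbert space, or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. $\mathbf P_W$ is the orthogonal projector onto $W$. We write $x\wedge y=\min\{x,y\}$. The letters $c,C,L_0$ denote positive numerical constants.

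## II. Formal problem statement and contributions

Let $n>d\ge2$. By a *frame* we mean unit vectors $\mathbf a_1,\dots,\mathbf a_n\in\mathbb R^d$ in general position, i.e., any $d$ of them are linearly independent. Its coherence obeys the Welch bound [7]:
$$
\mu:=\max_{i\ne j}|\langle\mathbf a_i,\mathbf a_j\rangle|\ \ge\ \kappa:=\sqrt{\frac{n-d}{d(n-1)}},\qquad \frac1d\le\kappa\le\frac1{\sqrt d}.
$$
The regular simplex has $n=d+1$ and $\mu=\kappa=1/d$.

Fix a frame and $L\ge2$ mutually orthogonal $d$-dimensional subspaces of $\mathbb R^m$, with orthonormal bases $\mathbf U^{(\ell)}$. The data consist of the $N=Ln$ points $\mathbf U^{(\ell)}\mathbf a_j$. We give them independent random signs and list them in uniformly random order as the columns $\mathbf y_i$ of $\mathbf Y$. The projected points are $\mathbf x_i=\mathbf\Phi\mathbf y_i$, where $\mathbf\Phi\in\mathbb R^{p\times m}$ has i.i.d. $\mathcal N(0,1/p)$ entries. For unit vectors $\mathbf y$ and $0<\delta<1$, this matrix satisfies
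$$
\mathrm P\big[\,\big|\|\mathbf\Phi\mathbf y\|^2-1\big|\ge\delta\,\big]\le2e^{-\delta^2p/8}.\tag{1}
$$

For the simplex, clustering before projection is trivial: two points share a subspace exactly when they are not orthogonal. Moreover, the condition on affinity and dimension in [1, Thm. 2] holds once $p\ge Cd\log^2N$.

Our main contribution is a lower bound for estimation in this model, valid for every frame. Its proof uses the other clusters as the noise that hides a given one. Our second contribution is a lower bound for adaptive algorithms.

## III. Low-order estimators and embedding queries

**Low-order estimators.** Rescaling a point does not change its subspace, so we work with the lines $x_i=\mathbb R\mathbf x_i$. Let $\xi$ be the indicator that points $1$ and $2$ belong to the same subspace. An *estimator of order $D$* is a function
$$
f=\sum_{T\subseteq\{3,\dots,N\},\ |T|\le D}f_T\big(x_1,x_2,(x_i)_{i\in T}\big)
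$$
with arbitrary square-integrable $f_T$, which may depend on the frame. These are the low coordinate degree functions of [8], [9], with a whole data point counted as one coordinate. As in [10], we measure performance by the mean squared error. Put
$$
\mathrm{err}_D:=\inf_f\ \mathbb E(f-\xi)^2\big/\mathbb E\xi^2 .
$$
Exact clustering has relative error $0$, and the estimator $f=0$ has relative error $1$.

The class contains thresholded normalized inner products. It also contains the $(1,2)$ entry of every polynomial of degree $D+1$ in any kernel matrix of the lines.

Unlike polynomials, which can mispredict the difficulty of subspace recovery [11], these estimators can test small sets for exact linear dependence. For $p>d$, almost surely, $d+1$ projected points are dependent exactly when they come from one subspace. The number of dependent $(d+1)$-sets containing points $1$ and $2$ is therefore $\binom{n-2}{d-1}\xi$. Hence
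$$
\mathrm{err}_{d-1}=0\qquad\text{for all }p>d .
$$

**Embedding queries.** The analyses in [1]–[3] rest on $\mathbf\Phi$ nearly preserving norms on low-dimensional subspaces. We can give an algorithm this kind of information directly. In an *$\epsilon$-query*, it chooses $\mathbf Z\in\mathbb R^{N\times k}$ with $k\le n^2$ and receives some symmetric $\mathbf\Gamma$ with
$$
(1-\epsilon)\,\mathbf Z^T\mathbf Y^T\mathbf Y\mathbf Z\preceq\mathbf\Gamma\preceq(1+\epsilon)\,\mathbf Z^T\mathbf Y^T\mathbf Y\mathbf Z .
$$
Queries may be adaptive and randomized, and computation is free. The algorithm has no other access to the data.

Gaussian projection already distorts the squared norm of one of $L$ orthonormal vectors by an amount of order $\sqrt{\log L/p}$. We therefore regard accuracy $\epsilon$ as corresponding to dimension $p=\epsilon^{-2}\log L$.

## IV. Main results

We begin with low-order estimators.

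**Theorem 1.** *Consider the model of Section II with any frame. Let $p\ge d$ and $1\le D\le1/(18\mu)$, and set $t=p\mu^2$. If*
$$
L\ \ge\ 3\cdot10^5\,(1+n\mu^2)^2\,D^4\,n\,t\,e^{54Dt},\tag{2}
$$
*then $\mathrm{err}_D\ge1-400\,e^{54Dt}/L$.*

**Corollary 1.** *Let $p\ge d$ and $D\ge1$.*

1. *For the simplex, $\mathrm{err}_D\ge1-C/L$ whenever*
$$p\le c\left(\frac{d^2}{D}\wedge\frac{Ld}{D^4}\right).$$
2. *For the simplex with $d\ge C$, $L\ge d^6$, and $D\le d/18$, we have $\mathrm{err}_D\ge1-L^{-1/2}$ whenever $p\le c\,d^2\log L/D$.*
3. *For every $d<n\le2d$ there is a frame for which $\mathrm{err}_D\ge1-C/L$ whenever $L\ge d$ and*
$$p\le\frac{c\,d^2}{(n-d)\,D^4\log^6n}.$$

For adaptive algorithms we obtain the following.

**Theorem 2.** *Consider the matrix $\mathbf Y$ of Section II with any frame and $L\ge\max\{n^{15},L_0\}$. Let $r\ge1$ be an integer with $4r\mu\le\epsilon\le1$. Then $\epsilon$-queries can be answered so that every algorithm making $Q$ queries names two distinct points from a common subspace with probability at most $1/L+2QL^{-r/2}$.*

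For the simplex, polynomially many queries thus require $\epsilon=O(1/d)$, which corresponds to $p\gtrsim d^2\log N$.

The next statement serves only to calibrate the lower bounds, and we claim no novelty for it. It combines the Welch bound with the perturbation argument of [1].

**Proposition 1.** *Let each of $L$ mutually orthogonal $d$-dimensional subspaces contain $n>d$ arbitrary points in general position. Given $L$, the clusters can be found exactly, with polynomially many arithmetic operations, from any one of the following:*

1. *$N^2$ $\epsilon$-queries with $\epsilon\le\kappa/8$;*
2. *a Gaussian projection with $p\ge C\kappa^{-2}\log N$, with probability at least $1-1/N$;*
3. *a Gaussian projection with $p\ge Ld$, almost surely.*

For $n=d+1$ and $L$ as in Theorem 2, the accuracy needed with polynomially many queries is therefore $\Theta(1/d)$. For $D=d^{o(1)}$ and $N$ polynomial in $d$, part 1 of Corollary 1 matches the sufficient dimension $Cd^2\log N\wedge Ld$ up to a factor $d^{o(1)}$. In particular, when $L\le d$, such estimators permit almost no reduction below the rank $Ld$ of the data. Part 3 shows how additional points lower the required dimension from $d^2$ to the nearly linear value of [1].

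SSC does not belong to either class as stated, but it fails on the simplex in the same range. Suppose that $d\le p<(d^2\wedge(L-1)d)/16$. The only representation of $\mathbf x_1$ by the rest of its cluster has $\ell_1$-norm $d$. The simplex satisfies $\sum_j\mathbf a_j\mathbf a_j^T=(n/d)\mathbf I$. So, by the Gaussian singular value bounds [12, Cor. 5.35], with probability at least $1-4e^{-p/2}$ we have $\|\mathbf x_1\|\le2$ and the matrix formed by the other clusters has $p$th singular value at least $\frac12\sqrt{(L-1)n/p}$. The least-norm representation of $\mathbf x_1$ by those clusters then has $\ell_1$-norm at most $4\sqrt p<d$, and SSC makes a false connection.

We do not prove hardness for all polynomial-time algorithms. We also do not determine the threshold when $L\ll d$ and $n-d$ is large.

## V. Proof of Theorem 1 and Corollary 1

Write $\mathbb E_0$ and $\mathbb E_1$ for expectation given $\xi=0$ and $\xi=1$. We construct a function $\Psi$ of the hidden clusters, of small norm, such that
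$$
\mathbb E_1f=\mathbb E_0[\Psi f]\quad\text{for every estimator $f$ of order }D.\tag{3}
$$
The use of a certificate in the latent variables, and of a triangular inversion to find it, follows ideas of [10], [13].

Set
$$
K=D+2,\qquad\omega=\max\{3\mu,(Kp)^{-1/2}\},\qquad\alpha=\mu/\omega,\qquad B=e^{Kp\omega^2/2}.
$$
Since $K\le3D\le1/(6\mu)\le d/6\le p/6$, we have
$$
K\omega\le\tfrac12,\qquad\alpha\le\tfrac13,\qquad\alpha^2\le3Dt,\qquad B^4\le e^{2+54Dt}.\tag{4}
$$

The matrices $\mathbf\Phi\mathbf U^{(\ell)}$ are independent, so the projected clusters are i.i.d. Let $(z_1,\dots,z_n)$ be the lines of one cluster, in uniformly random order. Each $z_i$ has the uniform distribution $\gamma$ on lines. Let $H$ be the space of mean-zero functions in $L^2(\gamma)$. Tensor products are Hilbert space tensor products.

### Step 1: A few points of a cluster are nearly independent

**Lemma 1.** *Let $0\le k\le D$ and $j\in\{0,1,2\}$. For $h\in L^2(\gamma^j)\otimes H^{\otimes k}$,*
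$$
|\mathbb E\,h(z_1,\dots,z_{j+k})|\le\alpha^kB^{j+k}\|h\|.\tag{5}
$$
*For $k\ge1$, $\varphi\in H$, and $h\in H^{\otimes k}$,*
$$
|\mathbb E\,\varphi(z_1)h(z_2,\dots,z_{k+1})|\le6k\mu^2(3\alpha)^{k-1}B^k\|\varphi\|\|h\|.\tag{6}
$$
*Moreover, $\mathbb E\,\varphi(z_1)\varphi(z_2)\ge0$.*

*Proof.* Condition on the order. The lines are then spanned by standard Gaussian vectors $\mathbf g_i\in\mathbb R^p$ with joint covariance $(\mathbf I+\mathbf\Delta)\otimes\mathbf I_p$, where $\Delta_{ii}=0$ and $|\Delta_{ii'}|\le\mu$.

We use the Gaussian noise operator $T_\rho h(\mathbf g)=\mathbb E_{\mathbf e}h(\rho\mathbf g+\sqrt{1-\rho^2}\,\mathbf e)$. It multiplies the Hermite component of degree $i$ by $\rho^i$, and $\|T_{1/\sqrt3}h\|_{L^4}\le\|h\|_{L^2}$ [14, Ch. 11]. Viewed on $\mathbb R^p$, a function $\varphi\in H$ is even and centered, so only the degrees $2,4,\dots$ occur. This gives $\|T_\rho\varphi\|\le\rho^2\|\varphi\|$. It also gives $\langle\varphi,T_\rho\varphi\rangle\ge0$ for $|\rho|\le1$, which proves the last claim.

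For (5), restrict $\mathbf\Delta$ to the $j+k\le K$ points involved and put $\mathbf\Delta'=\mathbf\Delta/\alpha$. Then $\|\mathbf\Delta'\|_F\le(j+k)\omega\le1/2$. We can write
$$
\mathbf g_i=\sqrt\alpha\,\mathbf g_i'+\sqrt{1-\alpha}\,\mathbf e_i ,
$$
where $\mathbf g'$ has covariance $(\mathbf I+\mathbf\Delta')\otimes\mathbf I_p$ and the $\mathbf e_i$ are independent standard Gaussian vectors. Thus $\mathbb Eh(\mathbf g)=\mathbb Eh'(\mathbf g')$, where $h'=T_{\sqrt\alpha}h$ satisfies $\|h'\|\le\alpha^k\|h\|$. The density $\lambda$ of $\mathbf g'$ with respect to the standard Gaussian measure obeys
$$
\|\lambda\|^2=\det(\mathbf I-\mathbf\Delta'^2)^{-p/2}\le e^{p\|\mathbf\Delta'\|_F^2}\le B^{2(j+k)}.
$$
The Cauchy–Schwarz inequality yields (5).

For (6), apply this decomposition to $\mathbf g_2,\dots,\mathbf g_{k+1}$ only. Give $\mathbf g_1$ correlation $v_i=\Delta_{1i}/\sqrt\alpha$ with $\mathbf g_i'$, and take it independent of the $\mathbf e_i$. This joint law exists because
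$$
\beta^2:=\mathbf v^T(\mathbf I+\mathbf\Delta')^{-1}\mathbf v\le2k\mu^2/\alpha=2k\mu\omega\le1 .
$$
The conditional expectation $\mathbb E[\varphi(\mathbf g_1)\mid\mathbf g']$ is $T_\beta\varphi$ evaluated at a standard Gaussian vector, so its $L^2$-norm is at most $\beta^2\|\varphi\|$. Also,
$$
\big(\mathbb Eh'(\mathbf g')^2\big)^{1/2}\le\|\lambda\|^{1/2}\|h'\|_{L^4}\le B^k\|T_{\sqrt{3\alpha}}h\|\le B^k(3\alpha)^k\|h\|.
$$
Multiplying the two bounds gives (6). ∎

### Step 2: Generating series

Let $\mathcal A=\bigoplus_{k=0}^DH^{\otimes k}$, with product $(bb')_k=\sum_jb_j\otimes b'_{k-j}$. Set
$$
R=18(1+n\mu^2)\,n\alpha B^2,\qquad q=\frac1{6D},\qquad\theta=\frac qR,\qquad\|b\|_\theta=\sum_{k=0}^D\theta^k\|b_k\|.
$$
This norm is complete and submultiplicative. For bounded $u\in H$ and a formal variable $\zeta$, put
$$
b[u]=\sum_k\langle b_k,u^{\otimes k}\rangle\zeta^k .
$$
All identities in $\zeta$ are taken modulo $\zeta^{D+1}$. With this convention, $(bb')[u]=b[u]\,b'[u]$.

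The functional in (5) is represented by a kernel $w_{j,k}\in L^2(\gamma^j;H^{\otimes k})$ of norm at most $\alpha^kB^{j+k}$. For lines $x,y$, define $M,M_x,M_{xy}\in\mathcal A$ by
$$
M_k=\tbinom nkw_{0,k},\qquad(M_x)_k=\tbinom{n-1}kw_{1,k}(x),\qquad(M_{xy})_k=\tbinom{n-2}kw_{2,k}(x,y).
$$
By exchangeability, for bounded $g$,
$$
\begin{aligned}
M[u]&=\mathbb E\prod_{i\ge1}(1+\zeta u(z_i)),\\
M_x[u]&=\mathbb E\Big[\prod_{i\ge2}(1+\zeta u(z_i))\,\Big|\,z_1=x\Big],\\
\int g(x,y)\,M_{xy}[u]\,d\gamma^2&=\mathbb E\Big[g(z_1,z_2)\prod_{i\ge3}(1+\zeta u(z_i))\Big].
\end{aligned}\tag{7}
$$

The law of a cluster is rotation invariant, so $\|w_{1,k}(x)\|$ is almost everywhere constant in $x$. Hence $M$ and $M_x$ have constant term $1$ and, for $k\ge1$, a $k$th term of norm at most $(n\alpha B^2)^k\le R^k$. Both are therefore within $q/(1-q)$ of $1$, and their inverses have norm at most $(1-q)/(1-2q)$. Similarly, $\|M_{xy}\|_\theta$ has $L^2(\gamma^2)$-norm at most $B^2/(1-q)$. As $q\le1/6$, the series
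$$
\tau_{xy}:=M_{xy}\,M\,M_x^{-1}M_y^{-1}
$$
satisfies
$$
\Big(\int\|\tau_{xy}\|_\theta^2\,d\gamma^2\Big)^{1/2}\le\frac{B^2}{(1-2q)^2}\le\frac94B^2.\tag{8}
$$
Multiplication by $\tau_{xy}$ converts the moments under $\xi=0$ into those under $\xi=1$. We will realize this multiplication by reweighting the other clusters.

### Step 3: Reweighting one cluster

For $1\le k\le D$, define $A_k:H\to H^{\otimes k}$ by
$$
\langle A_k\varphi,h\rangle=\int\varphi(x)\big\langle(M_x)_{k-1},h(x,\cdot)\big\rangle\,d\gamma(x)+\tbinom{n-1}k\,\mathbb E\,\varphi(z_1)h(z_2,\dots,z_{k+1}).
$$
Separating the factor with $i=1$ shows that
$$
\mathbb E\Big[\varphi(z_1)\prod_{i\ge1}(1+\zeta u(z_i))\Big]=\Big(\sum_kA_k\varphi\Big)[u].\tag{9}
$$
The operator $A_1$ is self-adjoint, and $A_1\succeq I$ by Lemma 1. For $k\ge2$, Step 2, (6), and $k\binom{n-1}k\le n^k$ give
$$
\|A_k\|\le(n\alpha B^2)^{k-1}+6n\mu^2(3n\alpha B^2)^{k-1}\le R^{k-1}.
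$$

Define $J\varphi=M^{-1}\sum_kA_kA_1^{-1}\varphi$, with components $J_k:H\to H^{\otimes k}$. Then $J_0=0$, $J_1=I$, and
$$
\sum_k\theta^k\|J_k\|\le\|M^{-1}\|_\theta\,\frac{\theta}{1-q}\le\frac\theta{1-2q}.
$$

Extend $J$ multiplicatively to a linear map $\mathcal J$ on $\mathcal A$. That is, $\mathcal J1=1$, and on $H^{\otimes r}$ the map $\mathcal J$ is the sum of $J_{k_1}\otimes\dots\otimes J_{k_r}$ over $k_1+\dots+k_r\le D$. The term with all $k_i=1$ is the identity. For $b\in H^{\otimes r}$, the other terms give
$$
\|\mathcal Jb-b\|_\theta\le\big((1-2q)^{-r}-1\big)\theta^r\|b\|\le\tfrac12\|b\|_\theta ,
$$
because $(1-2q)^r\ge1-2qD=2/3$. Summing over $r$ gives $\|\mathcal J-I\|\le1/2$, so $\mathcal J$ has an inverse of norm at most $2$. By (8), the series $\psi_{xy}:=\mathcal J^{-1}\tau_{xy}$ satisfies
$$
\int\|\psi_{xy}\|_\theta^2\,d\gamma^2\le25B^4.\tag{10}
$$

### Step 4: The certificate

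Given $\xi=0$, there are $L-2$ *background* clusters containing neither point $1$ nor point $2$. For $\varphi\in H$ and a cluster $\mathcal C$, put
$$
(\Lambda\varphi)(\mathcal C)=\frac1n\sum_{z\in\mathcal C}(A_1^{-1}\varphi)(z).
$$
This variable has mean zero and second moment $\langle\varphi,A_1^{-1}\varphi\rangle/n\le\|\varphi\|^2/n$. By (9),
$$
\mathbb E\Big[(\Lambda\varphi)(\mathcal C)\prod_{z\in\mathcal C}(1+\zeta u(z))\Big]=M[u]\,(J\varphi)[u].\tag{11}
$$

For $b\in H^{\otimes r}$, let $V(b)$ be the average of $\Lambda^{\otimes r}b$ over all ordered $r$-tuples of distinct background clusters. There are enough clusters, since $nt\ge np/d^2\ge1$ and (2) imply $L-2\ge D$. Set $V(1)=1$ and extend $V$ linearly to $\mathcal A$.

Terms belonging to different sets of $r$ clusters are orthogonal. Hence, for $b\in H^{\otimes r}$,
$$
\mathbb E_0V(b)^2\le\frac{\|b\|^2}{n^r\binom{L-2}r}\le\Big(\frac D{n(L-2)}\Big)^r\|b\|^2\le\theta^{2r}\|b\|^2 .
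$$
The last step requires $L-2\ge36D^3R^2/n$. This follows from (2), because (4) gives
$$
36D^3R^2/n\le2.6\cdot10^5\,(1+n\mu^2)^2D^4nt\,e^{54Dt}.
$$
Thus $\|V(b)\|_{L^2}\le\|b\|_\theta$ for all $b\in\mathcal A$. Define $\Psi=V(\psi_{x_1x_2})$. Given $\xi=0$, the pair $(x_1,x_2)$ has law $\gamma^2$ and is independent of the background. By (10),
$$
\mathbb E_0\Psi^2\le25B^4.\tag{12}
$$

We now verify (3). Independence of the clusters and (11) give
$$
\mathbb E_0\Big[V(b)\prod_{z\in\text{background}}(1+\zeta u(z))\Big]=M[u]^{L-2}\,(\mathcal Jb)[u].
$$
This holds first for $b=\varphi_1\otimes\dots\otimes\varphi_r$, and then for all $b$ by linearity and continuity. Together with (7) it yields, for bounded $g=g(x_1,x_2)$,
$$
\begin{aligned}
\mathbb E_0\Big[\Psi\,g\prod_{i=3}^N(1+\zeta u(x_i))\Big]
&=\int g\;M_x[u]\,M_y[u]\,M[u]^{L-2}\,\tau_{xy}[u]\,d\gamma^2\\
&=\int g\;M_{xy}[u]\,M[u]^{L-1}\,d\gamma^2\\
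&=\mathbb E_1\Big[g\prod_{i=3}^N(1+\zeta u(x_i))\Big].
\end{aligned}
$$

For $k\le D$, distinct indices $i_1,\dots,i_k\ge3$, and bounded $u_1,\dots,u_k\in H$, consider
$$
\mathbb E_0\Big[\Psi g\prod_ju_j(x_{i_j})\Big]-\mathbb E_1\Big[g\prod_ju_j(x_{i_j})\Big].
$$
The points $3,\dots,N$ are in uniformly random order, and $\Psi$ does not depend on that order. So this multilinear form is symmetric and does not depend on the indices. Comparing coefficients of $\zeta^k$ above shows that it vanishes when all $u_j$ are equal. By polarization, it vanishes identically.

Every bounded function of a line is a constant plus a bounded element of $H$. Hence (3) holds whenever $f$ is a product of $g$ and at most $D$ bounded functions of single points. The monotone class theorem extends it to bounded $f_T$, and truncation extends it to square-integrable $f_T$.

Finally, let $\pi=\mathbb E\xi^2=(n-1)/(N-1)\le1/L$. By (3), (12), and (4),
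$$
(\mathbb Ef\xi)^2=\pi^2(\mathbb E_0\Psi f)^2\le\frac{25B^4\pi^2}{1-\pi}\,\mathbb Ef^2\le\frac{400\,e^{54Dt}}L\,\mathbb E\xi^2\,\mathbb Ef^2 .
$$
Since $\mathbb E(f-\xi)^2\ge\mathbb E\xi^2-(\mathbb Ef\xi)^2/\mathbb Ef^2$ for $f\neq0$, Theorem 1 follows. ∎

### Proof of Corollary 1

For the simplex, $t=p/d^2$ and $1+n\mu^2\le2$.

In part 1, we have $Dt\le c$, $D\le cd$, and $D^4nt\le2cL$. Theorem 1 applies for small $c$.

In part 2, take $c\le1/324$. Then $e^{54Dt}\le L^{1/6}$ and $D^4nt\le d^4\log L\le L^{2/3}\log L$. For large $d$, condition (2) holds and $400L^{-5/6}\le L^{-1/2}$.

For part 3, we first find a frame with
$$
\mu^2\le C(n-d)\log^2n\,/\,d^2.\tag{13}
$$
For bounded $d$, any frame will do. Otherwise, let $\mathbf P$ project onto a uniformly random $d$-dimensional subspace of $\mathbb R^n$, and take its normalized columns. They are in general position almost surely.

The squared projection of a unit vector onto a random $k$-dimensional subspace of $\mathbb R^n$ exceeds $\beta k/n$ (for $\beta>1$), or falls below it (for $\beta<1$), with probability at most $e^{k(1-\beta+\log\beta)/2}$ [15, Lem. 2.2]. So with probability $1-o(1)$, every $i$ satisfies $P_{ii}\ge1/4$ and $1-P_{ii}\le C(n-d)\log n/n$. Given $P_{ii}$, the vector $(P_{ij})_{j\ne i}$ is uniform on the sphere of squared radius $P_{ii}(1-P_{ii})$. The same bound, with $k=1$, gives $P_{ij}^2\le C(1-P_{ii})\log n/n$ for all $i\ne j$ with probability $1-o(1)$. This proves (13).

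For this frame, $1+n\mu^2=O(\log^2n)$ and $t=O(c/(D^4\log^4n))$. For small $c$, we get $D\mu\le D\sqrt t\le1/18$, and the right-hand side of (2) is at most $d\le L$. ∎

## VI. Proof of Theorem 2

As in statistical query lower bounds [16], we give an uninformative answer whenever possible. We answer $\mathbf\Gamma=\mathbf Z^T\mathbf Z$ if this is admissible, and answer exactly otherwise.

Write $\mathbf Y^T\mathbf Y=\mathbf I+\mathbf\Delta$. Fix a query, and let the columns of $\mathbf W$ be an orthonormal basis for the range of $\mathbf Z$. Denote the rows of $\mathbf W$ by $\mathbf w_i$, so that $\sum_i\|\mathbf w_i\|^2\le n^2$. Since $\epsilon\le1$, the uninformative answer is admissible if $\|\mathbf W^T\mathbf\Delta\mathbf W\|\le\epsilon/2$. We show that this fails with probability at most $2L^{-r/2}$.

Call $i$ *heavy* if $\|\mathbf w_i\|^2>\eta:=n^2/\sqrt L$. There are at most $\sqrt L$ heavy indices. Any $r+2$ given indices share a cluster with probability at most $L^{-(r+1)}$. So, except with probability $L^{(r+2)/2-(r+1)}=L^{-r/2}$, every cluster has at most $r+1$ heavy indices. In that case, the submatrix of $\mathbf\Delta$ on the heavy indices has absolute row sums at most $r\mu$. Its contribution to $\mathbf W^T\mathbf\Delta\mathbf W$ then has norm at most $\epsilon/4$.

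Let $\mathbf G$ be the remaining contribution. Condition on the order of the points, fix a unit vector $\mathbf v$, and put $s_i=\langle\mathbf w_i,\mathbf v\rangle$, so that $\sum_is_i^2=1$. Then $\mathbf v^T\mathbf G\mathbf v$ is a sum of one term per cluster. Because of the random signs, these terms are independent and centered. Every pair involved contains an index that is not heavy, so the term of a cluster $\mathcal C$ is at most
$$
2\mu\,n\sqrt\eta\sum_{i\in\mathcal C}|s_i|\le2\mu\,n^{3/2}\sqrt\eta\,\Big(\sum_{i\in\mathcal C}s_i^2\Big)^{1/2}
$$
in absolute value. Hoeffding's inequality, $\epsilon\ge4r\mu$, and $n^5\le L^{1/3}$ give
$$
\mathrm P\big[|\mathbf v^T\mathbf G\mathbf v|>\epsilon/8\big]\le2\exp\Big(-\frac{\epsilon^2}{512\mu^2n^3\eta}\Big)\le2e^{-r^2L^{1/6}/32}.
$$

The unit sphere of $\mathbb R^k$ has a $1/4$-net of size at most $9^k$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net [12, Lems. 5.2, 5.4]. As $k\le n^2\le L^{2/15}$, we obtain $\mathrm P[\|\mathbf G\|>\epsilon/4]\le L^{-r/2}$ for $L\ge L_0$. This proves the bound for one query.

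Now fix the algorithm's random choices and run it with uninformative answers throughout. Its queries and its output are then fixed. The actual run differs from this one with probability at most $2QL^{-r/2}$, and a fixed pair shares a cluster with probability at most $1/L$. ∎

## VII. Proof of Proposition 1

For nonzero subspaces $W,W'$, define the score
$$
\sigma(W,W')=\frac{\|\mathbf P_W\mathbf P_{W'}\|_F}{\sqrt{\dim W\,\dim W'}} .
$$
Start from singletons. Repeatedly merge the two groups whose spans have the largest observed score, until $L$ groups remain. Related greedy and agglomerative methods appear in [17], [18].

We first show that a cluster split into several groups contains two groups with $\sigma\ge\kappa$. If one group spans the subspace, its score with any other is $1/\sqrt d\ge\kappa$. Otherwise, each group is linearly independent, so the dimensions $d_g$ of the spans sum to $n$. The sum of their projectors has trace $n$ and rank at most $d$, hence squared Frobenius norm at least $n^2/d$. Therefore
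$$
\sum_{g\ne h}\|\mathbf P_g\mathbf P_h\|_F^2\ge\frac{n^2}d-n=\kappa^2n(n-1)\ge\kappa^2\sum_{g\ne h}d_gd_h ,
$$
which proves the claim.

Next let $\dim W\le\dim W'=b\le d$. Suppose a linear map changes squared norms on $W+W'$ by a factor in $[1-\delta,1+\delta]$, where $\delta\le\kappa\sqrt b/8\le1/8$. The cross-Gram matrix of orthonormal bases then changes by at most $\delta\sqrt{\dim W}$ in Frobenius norm. Orthonormalizing the images costs a factor of at most $1/(1-\delta)$. Applying this to the map and to its inverse, whose distortion is at most $2\delta$, shows that the observed score $\sigma'$ satisfies
$$
(1-2\delta)\sigma-\frac{2\delta}{\sqrt b}\le\sigma'\le\frac{\sigma+\delta/\sqrt b}{1-\delta}.
$$
Groups from different clusters have $\sigma=0$ and thus $\sigma'\le\kappa/7$, whereas $\sigma\ge\kappa$ implies $\sigma'\ge\kappa/2$. So every merge is correct, provided that the bound on $\delta$ holds.

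In part 1, we query the points of each pair of groups. A factorization of the answer defines a linear map on their span with $\delta=\epsilon\le\kappa/8$. At most $N^2$ pairs occur.

In part 2, it suffices to have distortion at most $\kappa\sqrt k/12$ on every $k$-dimensional span of data points with $k\le2d$. By (1) and the net argument, this fails with probability at most
$$
\sum_{k\ge1}2(9N)^ke^{-c\kappa^2kp}\le1/N .
$$

In part 3, $\mathbf\Phi$ is almost surely injective on the span of the data. Choose a basis among the projected points. It contains $d$ points of each cluster. By general position, the expansion of any other point in this basis uses exactly the $d$ basis points of its own cluster, which identifies the clusters. ∎

## References

[1] R. Heckel, M. Tschannen, and H. Bölcskei, "Subspace clustering of dimensionality-reduced data," *Proc. IEEE ISIT*, 2014, arXiv:1404.6818.

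[2] R. Heckel, M. Tschannen, and H. Bölcskei, "Dimensionality-reduced subspace clustering," *Inf. Inference*, 2017, arXiv:1507.07105.

[3] Y. Wang, Y.-X. Wang, and A. Singh, "A theoretical analysis of noisy sparse subspace clustering on dimensionality-reduced data," *IEEE Trans. Inf. Theory*, 2019, arXiv:1610.07650.

[4] Q. Berthet and P. Rigollet, "Complexity theoretic lower bounds for sparse principal component detection," *Proc. COLT*, 2013.

[5] T. Wang, Q. Berthet, and Y. Plan, "Average-case hardness of RIP certification," *Proc. NIPS*, 2016.

[6] Y. Ding, D. Kunisky, A. S. Wein, and A. S. Bandeira, "The average-case time complexity of certifying the restricted isometry property," *IEEE Trans. Inf. Theory*, 2021, arXiv:2005.11270.

[7] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Inf. Theory*, 1974.

[8] S. B. Hopkins, *Statistical Inference and the Sum of Squares Method*, Ph.D. thesis, Cornell University, 2018.

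[9] D. Kunisky, "Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing," arXiv:2403.07862, 2024.

[10] T. Schramm and A. S. Wein, "Computational barriers to estimation from low-degree polynomials," *Ann. Stat.*, 2022.

[11] H. Jia and A. Vijayaraghavan, "Low-degree method fails to predict robust subspace recovery," arXiv:2603.02594, 2026.

[12] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*, Cambridge Univ. Press, 2012.

[13] Y. Sohn and A. S. Wein, "Sharp phase transitions in estimation with low-degree polynomials," *Proc. STOC*, 2025.

[14] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge Univ. Press, 2014.

[15] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Struct. Algorithms*, 2003.

[16] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao, "Statistical algorithms and a lower bound for detecting planted cliques," *J. ACM*, 2017.

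[17] D. Park, C. Caramanis, and S. Sanghavi, "Greedy subspace clustering," *Proc. NIPS*, 2014.

[18] Y. Ma, H. Derksen, W. Hong, and J. Wright, "Segmentation of multivariate mixed data via lossy data coding and compression," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2007.
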